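\documentclass{amsart}

\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\renewcommand{\O}{\Omega}
\newcommand{\F}{{\mathcal F}}
\newcommand{\one}{{\bf 1}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Weights of small support]{On Khintchine inequalities with a weight of small support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose a weight is nonzero with probability larger than $2^{-k}$. We show that, after deleting $k-1$ suitable Rademacher variables, the weighted lower Khintchine--Kahane inequality holds in every Banach space. The constant depends only on $k$, the exponent and the distribution of the weight. For polynomials of a given degree $d$ the threshold is $(1-2^{-d})^k$. Both thresholds are optimal. For linear sums and indicator weights we find the order of the best constant.
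\end{abstract}

\maketitle

Throughout, $(r_n)_{n\geq 1}$ is a Rademacher sequence on $(\O,\mathcal A,\P)$ and $X$ is a real Banach space. A Rademacher sum is a series $\xi=\sum_n r_nx_n$ which converges in $L^2(\O;X)$, and $\|\xi\|_p=(\E\|\xi\|^p)^{1/p}$. A weight is a real random variable $w$, and $w^*$ is the decreasing rearrangement of $|w|$ on $(0,1)$.

Veraar \cite{Ver} proved that $\|w\xi\|_p\geq c\|\xi\|_2$ if $\P(w\neq0)>2/3$, and his constant depends only on $p$ and the distribution of $w$. If $\P(w\neq 0)\leq 1/2$ this can fail, since $w$ may be supported on the zero set of $r_1+r_2$. How many of the $r_n$ can be responsible for such a failure, and which constant is available once they are deleted? Our first result shows that at most $\log_2(1/\P(w\neq0))$ of them have to go.

\begin{theorem}\label{thm:main}
Let $0<p<\infty$ and $w\in L^p(\O)$, and let $k\geq1$ be an integer with $\P(w\neq0)>2^{-k}$. There is a set $J$ of $k-1$ indices such that for every Banach space $X$ and every Rademacher sum $\xi=\sum_{n\notin J}r_nx_n$ in $X$,
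\begin{equation}\label{eq:main}
\|w\xi\|_p^p\geq c_p\Big(\int_{2^{-k}}^1(u\,w^*(u))^p\,du\Big)\|\xi\|_2^p .
\end{equation}
Here $c_p>0$ depends only on $p$.
\end{theorem}

If $w\in L^q(\O)$ for some $q>p$, the opposite estimate $\|w\xi\|_p\leq C\|\xi\|_2$ follows from the inequalities of H\"older and Kahane, as in \cite{Ver}. We therefore discuss lower estimates only. For indicator weights consider the best constant which can be guaranteed after $m$ deletions,
\[
\kappa_p(s,m)=\inf_{\P(A)=s}\ \sup_{|J|\leq m}\ \inf_{\xi}\frac{\E(\one_A\|\xi\|^p)}{\|\xi\|_2^p}.
\]
The last infimum is over all nonzero sums $\sum_{n\notin J}r_nx_n$ in all Banach spaces.

\begin{corollary}\label{cor:sets}
Let $0<p<\infty$, $k\geq 1$ and $2^{-k}<s\leq 2^{1-k}$. Up to factors depending only on $p$,
\[
\kappa_p(s,m)\asymp
\begin{cases}
0 & \text{if } m<k-1,\\
\min\{s^{p+1},\,(s-2^{-k})/k\} & \text{if } m=k-1,\\
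s^{p+1} & \text{if } m\geq k.
\end{cases}
\]
The same holds if only real coefficients are allowed.
\end{corollary}

The number of deletions can also be found exactly for chaos of higher order. By a polynomial of degree at most $d$ we mean a finite sum $f=\sum_{|I|\leq d}r_Ix_I$, where $r_I=\prod_{n\in I}r_n$ and $x_I\in X$.

\begin{theorem}\label{thm:chaos}
Let $d,k\geq1$ and $(1-2^{-d})^k<s\leq 1$. There is a $\delta=\delta(d,k,s)>0$ with the following property. For every event $A$ with $\P(A)\geq s$ there is a set $J$ with $|J|<k$ such that
\begin{equation}\label{eq:chaos}
\P\big(A\cap\{\|f\|\geq\delta\|f\|_2\}\big)\geq\delta
\end{equation}
for every polynomial $f$ of degree at most $d$ in $(r_n)_{n\notin J}$, with coefficients in any Banach space. For $s=(1-2^{-d})^k$ this fails, even for real homogeneous polynomials.
\end{theorem}

If $\P(w\neq0)>(1-2^{-d})^k$, we can take $A=\{|w|\geq\lambda\}$ with $\lambda>0$ small. This gives $\|wf\|_p\geq\lambda\delta^{1+1/p}\|f\|_2$ for all these $f$ and all $p>0$.

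Finally, one may impose $k-1$ arbitrary linear conditions on the coefficients in place of deleting $k-1$ of them. For real sums and $p=2$ we then find the best constant, up to an absolute factor, for every distribution of the weight. Write $Q_V(u)=\inf\{t:\P(V\leq t)\geq u\}$ for the quantile function of $V$. Let $N_k$ be binomial with parameters $k$ and $1/2$, and put
\[
M_{k,p}(w)=\frac1k\int_0^1w^*(u)^p\,Q_{N_k}(u)\,du .
\]
This is positive exactly when $\P(w\neq0)>2^{-k}$.

\begin{theorem}\label{thm:subspace}
Let $w\in L^2(\O)$ be nonzero and let $k\geq1$. There is a closed subspace $E$ of real $\ell^2$, of codimension less than $k$, such that
\[
\Big\|w\sum_{n\geq 1}r_nx_n\Big\|_2^2\geq\frac{M_{k,2}(w)}{128}\sum_{n\geq1}x_n^2,\qquad x\in E.
\]
For some weight with the same distribution as $|w|$, no subspace of codimension less than $k$ admits a constant larger than $2M_{k,2}(w)$.
\end{theorem}

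Astashkin and Curbera \cite{AC} lowered Veraar's threshold to $1/2$ and treated rearrangement invariant norms. Astashkin \cite{Ast} treated subsets of $[0,1]$ which meet every interval in positive measure, with a constant depending on the set. Deleting variables goes back to the local Khintchine inequality of Zygmund \cite[Section V.8]{Zyg} and Sagher and Zhou \cite{SZ}. There one discards an initial segment whose length depends on $A$, and the constant in the definition of $\kappa_p$ becomes of order $s$. By Corollary \ref{cor:sets}, this order cannot be reached with a number of deletions bounded in terms of $s$.

The thresholds have algebraic forerunners. Odlyzko \cite{Odl} observed that $k$ independent linear forms in the $r_n$ vanish together with probability at most $2^{-k}$. Astashkin and Sukhanov \cite{AS} showed that a nonzero chaos of order $d$ vanishes with probability at most $1-2^{-d}$ (see also \cite[Theorem C]{KK}). We have not found the four statements above in the literature.

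We start with a small ball estimate for short vectors. Its proof follows the method of Ball \cite{Ball} and of Rudelson and Vershynin \cite{RV}. It uses the geometric Brascamp--Lieb inequality \cite{Ball} in the following form. Let $G$ and $\gamma$ be standard Gaussian in $\R^k$ and $\R$. If finitely many unit vectors $u_n$ and numbers $c_n>0$ satisfy $\sum_n c_nu_nu_n^T\leq I$, then for measurable $h_n\geq0$,
\begin{equation}\label{eq:BL}
\E\prod_n h_n(\lb G,u_n\rb)^{c_n}\leq\prod_n(\E h_n(\gamma))^{c_n}.
\end{equation}
(To reduce to the usual case $\sum_n c_nu_nu_n^T=I$, add terms with $h_n=1$.)

\begin{lemma}\label{lem:flat}
Let $(\epsilon_n)$ be independent signs with $\P(\epsilon_n=1)=b\in(0,1/2]$. Let $v_n\in\R^k$ satisfy $\sum_nv_nv_n^T=I$ and put $\zeta=\sum_n\epsilon_nv_n$. If $|v_n|\leq\rho$ for all $n$, then
\[
\P(|\zeta-v|\leq\rho\sqrt k)\leq(4\rho/\sqrt b)^k,\qquad v\in\R^k.
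\]
\end{lemma}

\begin{proof}
We have $|\E e^{it\epsilon_n}|^2=1-4b(1-b)\sin^2t\leq e^{-2b\sin^2t}$. Hence the probability is at most
\[
e^{k/2}\,\E e^{-|\zeta-v|^2/(2\rho^2)}=e^{k/2}\,\E e^{i\lb G,\zeta-v\rb/\rho}\leq e^{k/2}\,\E\prod_ne^{-b\sin^2(\lb G,v_n\rb/\rho)},
\]
where $G$ is independent of $\zeta$. Omit the zero vectors, and put $c_n=|v_n|^2$, $u_n=v_n/|v_n|$ and $h_n(t)=\exp(-bc_n^{-1}\sin^2(|v_n|t/\rho))$.

The function $h_n$ has period $\pi\rho/|v_n|\geq\pi$. Since $|\sin t|\geq2|t|/\pi$ for $|t|\leq\pi/2$, its integral over a period is at most $\pi^{3/2}\rho/(2\sqrt b)$. The Gaussian density is unimodal, so its periodization with a period of at least $\pi$ is bounded by $(2\pi)^{-1/2}+\pi^{-1}$. Multiplying these bounds gives $\E h_n(\gamma)\leq2\rho/\sqrt b$. Apply \eqref{eq:BL} to the first $m$ factors and let $m\to\infty$. As $\sum_nc_n=k$ and $2\sqrt e<4$, the lemma follows.
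\end{proof}

The next estimate takes the place of the $L^0$-Khintchine inequality in \cite{Ver}. For real coefficients it follows, with some constant, from the Berry--Esseen theorem. An analogue for log-concave vectors is due to Lata{\l}a \cite{Lat}. We know no reference for the version needed here.

\begin{proposition}\label{prop:LO}
Let $\xi=\sum_nr_nx_n\neq0$ be a Rademacher sum in a Banach space and let $a=\max_n\|x_n\|$. Then
\[
\P(\|\xi\|\leq t)\leq160\,\frac{t+a}{\|\xi\|_2},\qquad t\geq0.
\]
\end{proposition}

\begin{proof}
By approximation and scaling we may assume that the sum has $m<\infty$ terms and that $\|\xi\|_2=1$. It is enough to prove $\P(\|\xi\|\leq t)\leq160t$ for $a\leq t\leq1/160$. The set
\[
K=\{(\lb x_n,x^*\rb)_{n\leq m}:\|x^*\|\leq1\}\subset[-t,t]^m
\]
is compact, convex and symmetric, and $\|\xi\|=\max_{y\in K}\lb y,r\rb$ with $r=(r_n)_{n\leq m}$. Choose $y\in K$ of largest Euclidean norm $\sigma_1$, and let $K'$ be the orthogonal projection of $K$ onto $y^\perp$. Each point of $K$ differs from its projection by $\theta y$ with $|\theta|\leq1$, so $K'\subset2K$. Choose $z\in K'$ of largest Euclidean norm $\sigma_2\leq\sigma_1$. On $\{\|\xi\|\leq t\}$ we have $|\lb y,r\rb|\leq t$ and $|\lb z,r\rb|\leq2t$.

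If $\sigma_1\geq1/2$, Lemma \ref{lem:flat} with $k=1$, $v_n=y_n/\sigma_1$ and $\rho=2t$ gives the bound $12t$. If $\sigma_2^2>t$, the lemma with $k=2$, $v_n=(y_n/\sigma_1,z_n/\sigma_2)$ and $\rho^2=5t$ gives the bound $160t$.

In the remaining case let $F=\max_{z'\in K'}\lb z',r\rb$. Then $F\leq2\|\xi\|$ and $\|\xi\|\leq F+|\lb y,r\rb|$, so $\|F\|_2\geq1/2$. Let $F_n$ be obtained from $F$ by changing the sign of $r_n$. If $z'$ attains the maximum in $F$, then $F-F_n\leq2|z'_n|$. The Efron--Stein inequality therefore gives
\[
\operatorname{Var}F\leq\frac12\sum_n\E(F-F_n)_+^2\leq2\sigma_2^2\leq2t.
\]
In particular $\E F-2t\geq(1/4-2t)^{1/2}-2t\geq1/4$. By Chebyshev's inequality, $\P(\|\xi\|\leq t)\leq\P(F\leq2t)\leq32t$.
\end{proof}

We will use the Hardy--Littlewood rearrangement inequality in the form
\begin{equation}\label{eq:HL}
\E(|w|^pV)\geq\int_0^1w^*(u)^pQ_V(u)\,du,\qquad V\geq0.
\end{equation}
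We also need the following bound, with $\Lambda_p=\max\{4^{1/p},\sup_{m\geq1}m^{1/p}e^{-m/8}\}$:
\begin{equation}\label{eq:bin}
\P(N_k\leq k\theta^p)\leq\Lambda_p\theta\qquad\text{if }\theta\geq k^{-1/p}.
\end{equation}
It is trivial for $\theta^p\geq1/4$, and otherwise it follows from Hoeffding's inequality $\P(N_k\leq k/4)\leq e^{-k/8}$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
At each step we delete a variable which is about as easy as any to guess from the remaining ones. For a finite set $I$ let $\F_I=\sigma(r_n:n\notin I)$ and
\[
e(I)=\inf\E\big(|w|^p\one_{\{r_n\neq\phi\}}\big),
\]
where the infimum is over all $n\notin I$ and all $\F_{I\cup\{n\}}$-measurable $\phi:\O\to\{-1,1\}$. This quantity increases with $I$.

Put $M=M_{k,p}(w)>0$ and $J_0=\emptyset$. For $i=1,\dots,k$ choose $n_i\notin J_{i-1}$ and an admissible guess $\phi_i$ such that $\chi_i=\one_{\{r_{n_i}\neq\phi_i\}}$ satisfies
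\[
\E(|w|^p\chi_i)\leq e(J_{i-1})+M/2,
\]
and set $J_i=J_{i-1}\cup\{n_i\}$. We take $J=J_{k-1}$.

Each $\chi_i$ is a fair Bernoulli variable which is $\F_{J_{i-1}}$-measurable and independent of $\F_{J_i}$. Hence $\chi_1+\dots+\chi_k$ is distributed as $N_k$, and $N=\chi_1+\dots+\chi_{k-1}$ is distributed as $N_{k-1}$ and independent of $\F_J$. By \eqref{eq:HL},
\[
kM\leq\sum_{i\leq k}\E(|w|^p\chi_i)\leq k(e(J)+M/2).
\]
It follows that
\begin{equation}\label{eq:greedy}
e(J)\geq M/2\qquad\text{and}\qquad\E(|w|^pN)\leq2k\,e(J).
\end{equation}

Now let $\xi=\sum_{n\notin J}r_nx_n$ with $\|\xi\|_2=1$. Choose $n$ for which $a=\|x_n\|$ is maximal, and a norming functional $x^*$ for $x_n$. Then $\lb\xi,x^*\rb=a(r_n-\eta)$, where $\eta$ is $\F_{J\cup\{n\}}$-measurable. If $r_n\neq\operatorname{sgn}\eta$ (with $\operatorname{sgn}0=1$), then $\|\xi\|\geq a$. Therefore
\begin{equation}\label{eq:coef}
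\|w\xi\|_p^p\geq a^pe(J).
\end{equation}
If $a\geq1/1280$, this is at least $1280^{-p}M/2$.

Suppose $a<1/1280$, and let $V=\|\xi\|^p+a^pN/k$. By \eqref{eq:greedy} and \eqref{eq:coef}, $\E(|w|^pV)\leq3\|w\xi\|_p^p$. Since $\P(N_{k-1}\leq t)\leq2\P(N_k\leq t)$, \eqref{eq:bin} gives $\P(N\leq k\theta^p)\leq2^{1-k}+2\Lambda_p\theta$ for all $\theta\geq0$. By independence and Proposition \ref{prop:LO},
\begin{align*}
\P(V\leq t^p)&\leq160(t+a)\,\P\big(N\leq k(t/a)^p\big)\\
&\leq160t+160a\big(2^{1-k}+2\Lambda_pt/a\big)\leq2^{-k-2}+160(1+2\Lambda_p)t.
\end{align*}
Taking $t^p=Q_V(u)$, we find $Q_V(u)^{1/p}\geq u/(320(1+2\Lambda_p))$ for $u\geq2^{-k-1}$. We insert this in \eqref{eq:HL}. In both cases we obtain
\begin{equation}\label{eq:sharper}
\|w\xi\|_p^p\geq c'_p\min\Big\{M_{k,p}(w),\ \int_{2^{-k-1}}^1(u\,w^*(u))^p\,du\Big\}.
\end{equation}
For $u>2^{-k}$ we have $Q_{N_k}(u)\geq1$, so \eqref{eq:bin} yields $Q_{N_k}(u)/k\geq(u/\Lambda_p)^p$. Thus \eqref{eq:sharper} implies \eqref{eq:main}.
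\end{proof}

The two terms in \eqref{eq:sharper} come from two examples: disjoint copies of $r_1+r_2$, and one long sum.

\begin{lemma}\label{lem:examples}
Let $0<p<\infty$, $k\geq1$ and $0\neq w\in L^p(\O)$. There are weights $w_1,w_2$ distributed as $|w|$ with the following property. For every $J$ with $|J|<k$ there are real Rademacher sums $\xi_1,\xi_2$ in $(r_n)_{n\notin J}$ with $\|\xi_1\|_2=\|\xi_2\|_2=1$ and
\[
\|w_1\xi_1\|_p^p=2^{p/2}M_{k,p}(w),\qquad\|w_2\xi_2\|_p^p\leq C_p\int_0^1(u\,w^*(u))^p\,du.
\]
\end{lemma}

\begin{proof}
If $V$ is a function of $r_1,\dots,r_m$, we can write $V=Q_V(U)$, where $U$ is uniform on $(0,1)$ and is a function of $V$ and $(r_n)_{n>m}$. Indeed, the latter variables can be used to spread each atom of $V$ uniformly over the corresponding interval. Both weights will have the form $w^*(U)$.

For $w_1$ let $\eta_i=(r_{2i-1}+r_{2i})/\sqrt2$, $m=2k$ and $V=\#\{i\leq k:\eta_i\neq0\}$. Then $V$ is distributed as $N_k$ and $\sum_{i\leq k}|\eta_i|^p=2^{p/2}V$. By symmetry $\|w_1\eta_i\|_p^p=2^{p/2}M_{k,p}(w)$ for each $i\leq k$. At least one of these $\eta_i$ involves no index from $J$.

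For $w_2$ let $V=|m^{-1/2}\sum_{n\leq m}r_n|$. The sum $\xi=m^{-1/2}\sum_{n\leq m,\,n\notin J}r_n$ satisfies $\|\xi\|_2^2\geq1-k/m$ and
\[
\|w_2\xi\|_p^p\leq\int_0^1w^*(u)^p\big(Q_V(u)+k/\sqrt m\big)^p\,du.
\]
On $(0,1/2]$ we have $Q_V\leq\sqrt2$, and $Q_V(u)\to Q_{|\gamma|}(u)\leq2u$ as $m\to\infty$. By dominated convergence this part of the integral has limit at most $\int_0^{1/2}(2uw^*(u))^p\,du$. The rest is at most $w^*(1/2)^p\,\E(V+k/\sqrt m)^p$. For $m\geq k^2$, Khintchine's inequality bounds this by $C'_p\int_0^{1/2}(uw^*(u))^p\,du$. It remains to take $m$ large and to normalize $\xi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sets}]
Let $w=\one_A$ with $\P(A)=s$. We have $M_{m+1,p}(w)=0$ for $m<k-1$. Since $s\leq(k+1)2^{-k}=\P(N_k\leq1)$, we also have $M_{k,p}(w)=(s-2^{-k})/k$. The upper bounds now follow from Lemma \ref{lem:examples} with $m+1$ in place of $k$.

For the lower bounds note that $\int_{2^{-k-1}}^su^p\,du\geq(s/2)^{p+1}$. If $m=k-1$, use \eqref{eq:sharper}. If $m\geq k$, use \eqref{eq:main} with $k+1$ in place of $k$.
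\end{proof}

For Theorem \ref{thm:chaos} we need a substitute for Proposition \ref{prop:LO}. Given $f=\sum_Ir_Ix_I$ and a finite set $S$, put $\partial_Sf=\sum_{I\supset S}r_{I\setminus S}x_I$. This is the average of $r_Sf$ over the variables in $S$. We write $\partial_n=\partial_{\{n\}}$.

\begin{proposition}\label{prop:regular}
For all $d\geq1$ and $\eps\in(0,1)$ there is a $\tau\in(0,1)$ with the following property. If $g\neq0$ is a polynomial of degree at most $d$ with coefficients in any Banach space, and $\|\partial_ng\|_2\leq\tau\|g\|_2$ for all $n$, then
\[
\P(\|g\|\leq\tau\|g\|_2)\leq\eps.
\]
\end{proposition}

We reduce this to the real case by means of a random functional. The following known facts are used, where $C_d$ and $c_d$ denote positive constants depending only on $d$.

\begin{itemize}
\item[(a)] Let $T_\rho r_I=\rho^{|I|}r_I$. Then $\|T_\rho u\|_q\leq\|u\|_2$ for $q\geq2$ and $0\leq\rho\leq(q-1)^{-1/2}$. A different $\rho$ in this range may be used in each coordinate. This is Bonami's inequality \cite[Chapters 9 and 10]{OD}.
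\item[(b)] Banach space valued polynomials of degree at most $d$ satisfy $\|g\|_4\leq C_d\|g\|_1$ \cite[Section 3.2]{PG}.
\item[(c)] Let $\nu$ be a product probability measure on $\{-1,1\}^m$ with coordinate means in $[-1/2,1/2]$, and let $h\neq0$ be a real polynomial of degree at most $d$. Then $\|h\|_{L^4(\nu)}\leq C_d\|h\|_{L^2(\nu)}$ and $\sum_n\|\partial_nh\|_{L^2(\nu)}^2\leq2d\|h\|_{L^2(\nu)}^2$ \cite[Chapters 8 and 10]{OD}.
\item[(d)] There is an $\eta=\eta(d,\eps)>0$ such that for $\nu$ and $h$ as in (c),
\[
\max_n\|\partial_nh\|_{L^2(\nu)}\leq\eta\|h\|_{L^2(\nu)}\ \Rightarrow\ \nu\big(|h|\leq\eta\|h\|_{L^2(\nu)}\big)\leq\eps/2.
\]
If $\operatorname{Var}_\nu h\leq\eps\|h\|_{L^2(\nu)}^2/32$, this is Chebyshev's inequality. Otherwise it is the invariance principle \cite[Theorem 2.1]{MOO} combined with the Gaussian small ball estimate \cite[Theorem 8]{CW}.
\end{itemize}

\begin{proof}
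Regard $g$ as a function on $\{-1,1\}^m$ with $\|g\|_2=1$. Let $B=\{\|g\|\leq\tau\}$ and suppose $\P(B)>\eps$. For each $x\in\{-1,1\}^m$ choose a functional $\phi(x)$ of norm at most one with $\lb g(x),\phi(x)\rb=\|g(x)\|$.

Let $0\leq\rho\leq\rho_0\leq1/4$, where $\rho_0>0$ and $\rho$ are chosen below. Let $z$ be uniform on the cube, and let $\nu_z$ be the product measure with means $\rho z_n$. Given $z$, let $x$ and $y$ be independent with law $\nu_z$. Define the real polynomial
\[
h_z(\cdot)=\big\lb g(\cdot),\E(\phi(x)\,|\,z)\big\rb .
\]
Then $|h_z|\leq\|g\|$ pointwise. We look for a $z$ for which $h_z$ and $\nu_z$ contradict (d).

First we bound $H(z)=\|h_z\|_{L^2(\nu_z)}$ from below. We have $\E h_z(y)=R(\rho^2)$, where $R(t)=\E\lb T_tg(x),\phi(x)\rb$. This is a polynomial in $t$ of degree at most $d$, and $R(1)=\|g\|_1\geq c_d$ by (b). Lagrange interpolation at the points $j\rho_0^2/d$, $0\leq j\leq d$, provides a $\rho\leq\rho_0$ with $|R(\rho^2)|\geq2\alpha$, where $\alpha=c_d\rho_0^{2d}$. We use this $\rho$. Then $\E H\geq2\alpha$ and $\E H^2\leq1$, so the Cauchy--Schwarz inequality gives
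\begin{equation}\label{eq:z1}
\P(H\geq\alpha)\geq\alpha^2.
\end{equation}

Next, $\nu_z(B)=T_\rho\one_B(z)$. Let $q=4d+1$ and assume $\rho_0\sqrt q\leq1$. By (a),
\[
\|T_\rho\one_B-\P(B)\|_q\leq\|T_{\rho\sqrt q}(\one_B-\P(B))\|_2\leq\rho_0\sqrt q.
\]
Since $q>4d$, we can fix $\rho_0$, depending only on $d$ and $\eps$, so small that
\begin{equation}\label{eq:z2}
\P(\nu_z(B)\leq\eps/2)\leq(2\rho_0\sqrt q/\eps)^q\leq\alpha^2/3.
\end{equation}

It remains to bound $b_n(z)=\|\partial_nh_z\|_{L^2(\nu_z)}^2$. By Jensen's inequality $b_n\leq\E(u_n|z)$, where $u_n=\lb\partial_ng(y),\phi(x)\rb^2$. We claim that
\begin{equation}\label{eq:channel}
\|\E(u|z)\|_3\leq\|u\|_2\qquad\text{for every function $u$ of $(x,y)$.}
\end{equation}
Indeed, $v=(x_ny_n)_n$ is independent of $z$. Given $v$, the variable $u$ is a function of $x$ alone, and the signs $x_nz_n$ are independent of each other and of $z$. Their means are $0$ or $2\rho/(1+\rho^2)\leq1/2$. Thus (a) bounds the $L^3$-norm of $z\mapsto\E(u|z,v)$ by $\E(u^2|v)^{1/2}$. Averaging over $v$ with Minkowski's inequality proves \eqref{eq:channel}.

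By (b), $\|u_n\|_2\leq\|\partial_ng\|_4^2\leq C_d\tau^2$. Given $x$, the law of $y$ is a product measure with means $\rho^2x_n$. Applying (c) to $h=\lb g(\cdot),\phi(x)\rb$ and to its derivatives, we get
\[
\sum_n\E(u_n^2|x)\leq C_d\Big(\sum_n\E(u_n|x)\Big)^2\leq C_d\,\E(\|g(y)\|^4|x).
\]
Hence $\sum_n\|u_n\|_2^2\leq C_d$, and \eqref{eq:channel} yields
\[
\E\max_nb_n^3\leq\sum_n\|u_n\|_2^3\leq C_d\tau^2.
\]
Choose $\tau\leq\eta\alpha$, depending only on $d$ and $\eps$, so small that Markov's inequality gives $\P(\max_nb_n>\eta^2\alpha^2)\leq\alpha^2/3$. In view of \eqref{eq:z1} and \eqref{eq:z2}, some $z$ satisfies
\[
H(z)\geq\alpha,\qquad\nu_z(B)>\eps/2,\qquad\max_nb_n(z)\leq\eta^2\alpha^2.
\]
On $B$ we have $|h_z|\leq\tau\leq\eta H(z)$. This contradicts (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
Put $\beta=1-2^{-d}$ and $\eps=(s-\beta^k)/(4kd^{k})$. Take $\tau$ from Proposition \ref{prop:regular} and let $\delta=\min\{\eps,\tau^{d+1}\}$. We identify events determined by finitely many $r_n$ with sets of sign sequences. An $S$-fibre is a set of $2^{|S|}$ sign sequences which agree outside $S$.

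Suppose that for every $J$ with $|J|<k$ some $f$ violates \eqref{eq:chaos}. Fix such a pair $J,f$, with $\|f\|_2=1$. Choose $S$ maximal under inclusion with $\|\partial_Sf\|_2\geq\tau^{|S|}$. Then $|S|\leq d$ and $S\cap J=\emptyset$. By maximality Proposition \ref{prop:regular} applies to $\partial_Sf$, so $\P(\|\partial_Sf\|<\delta)\leq\eps$. The event
\[
B_J=\{\|f\|<\delta\leq\|\partial_Sf\|\}
\]
therefore satisfies $\P(A\setminus B_J)\leq2\eps$, and it does not depend on the variables in $J$. It contains no $S$-fibre, because $\partial_Sf$ is an average of $\pm f$ over the fibre. Enlarge $S$ to a set $S_J$ of exactly $d$ indices outside $J$. Then $B_J$ contains no $S_J$-fibre either.

Define $D_J=\O$ for $|J|=k$, and recursively
\[
D_J=B_J\cap\bigcap_{n\in S_J}D_{J\cup\{n\}},\qquad|J|<k.
\]
The event $D_J$ does not depend on the variables in $J$. We show by downward induction that $\P(D_J)\leq\beta^{k-|J|}$, using the splitting into union and intersection familiar from the proof of the Sauer--Shelah lemma.

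Write $S_J=\{n_1,\dots,n_d\}$, and let $\sigma_i$ change the sign of coordinate $n_i$. Put $W_0=D_J$ and $W_i=W_{i-1}\cap\sigma_iW_{i-1}$. The set $W_d$ is a union of $S_J$-fibres inside $B_J$, so it is empty. Since $D_{J\cup\{n_i\}}$ contains $W_{i-1}$ and is invariant under $\sigma_i$,
\[
\P(W_{i-1})=\tfrac12\P(W_i)+\tfrac12\P(W_{i-1}\cup\sigma_iW_{i-1})\leq\tfrac12\P(W_i)+\tfrac12\beta^{k-|J|-1}.
\]
Iterating gives $\P(D_J)\leq(1-2^{-d})\beta^{k-|J|-1}$, as claimed.

The event $D_\emptyset$ is the intersection of at most $1+d+\dots+d^{k-1}\leq kd^k$ of the events $B_J$. Hence $\P(A)\leq\beta^k+2\eps kd^k<s$, a contradiction.

For the last assertion let $f_1,\dots,f_k$ be copies of $\prod_{i\leq d}(r_{2i-1}+r_{2i})$ on disjoint sets of variables. The event $A=\{f_1=\dots=f_k=0\}$ has probability $\beta^k$, and a set $J$ with $|J|<k$ misses all the variables of some $f_i$.
\end{proof}

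Theorem \ref{thm:subspace} rests on a quantitative form of Odlyzko's observation. The two cases in its proof are those distinguished in \cite{Ball} and \cite{RV}.

\begin{proposition}\label{prop:binomial}
Let $(\epsilon_n)$, $b$, $(v_n)$ and $\zeta$ be as in Lemma \ref{lem:flat}, with no bound on the $|v_n|$. Let $N_{k,b}$ be binomial with parameters $k$ and $b$. Then
\[
\P\big(|\zeta-v|^2\leq bt/64\big)\leq\P(N_{k,b}\leq t),\qquad v\in\R^k,\ t\in\R.
\]
\end{proposition}

\begin{proof}
Put $\rho=\sqrt b/8$. We use induction on $k$, the case $k=0$ being trivial, and we may assume $0\leq t<k$. If all $|v_n|\leq\rho$, Lemma \ref{lem:flat} bounds the left-hand side by $2^{-k}\leq\P(N_{k,b}=0)$.

Otherwise we may assume $|v_1|>\rho$. Let $P$ be the orthogonal projection onto $v_1^\perp$, and write
\[
|\zeta-v|^2=Y+Z^2,\qquad Y=|P(\zeta-v)|^2,\quad Z=\lb\zeta-v,v_1\rb/|v_1|.
\]
Given $(\epsilon_n)_{n\geq2}$, the value of $Y$ is fixed, and the two possible values of $Z$ differ by more than $2\rho$. So $Z^2\geq\rho^2$ with conditional probability at least $b$, and
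\[
\P(|\zeta-v|^2\leq\rho^2t)\leq(1-b)\P(Y\leq\rho^2t)+b\,\P(Y\leq\rho^2(t-1)).
\]
Since $\sum_{n\geq2}(Pv_n)(Pv_n)^T$ is the identity on $v_1^\perp$, the induction hypothesis applies to $Y$. It bounds the right-hand side by $\P(N_{k,b}\leq t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subspace}]
Call a unit vector $x\in\ell^2$ bad if it violates the stated inequality. Let $x^1,\dots,x^k$ be orthonormal and put $v_n=(x^1_n,\dots,x^k_n)$. By Proposition \ref{prop:binomial} with $b=1/2$, and by \eqref{eq:HL},
\[
\sum_{i\leq k}\Big\|w\sum_nr_nx^i_n\Big\|_2^2=\E\Big(w^2\Big|\sum_nr_nv_n\Big|^2\Big)\geq\frac{kM_{k,2}(w)}{128}.
\]
Thus the $x^i$ are not all bad. A maximal orthonormal family of bad vectors therefore has fewer than $k$ members, and we let $E$ be its orthogonal complement.

For the converse take $w_1$ and $\eta_1,\dots,\eta_k$ from the proof of Lemma \ref{lem:examples}. Changing the signs of both $r_{2i-1}$ and $r_{2i}$ leaves $w_1$ unchanged, so $\E(w_1^2\eta_i\eta_j)=0$ for $i\neq j$. Hence $\|w_1\xi\|_2^2=2M_{k,2}(w)\|\xi\|_2^2$ on the span of the $\eta_i$. The corresponding $k$-dimensional subspace of $\ell^2$ has a nonzero vector in common with every subspace of codimension less than $k$.
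\end{proof}

\begin{remark} \
\begin{enumerate}
\item Linear conditions can give much better constants than deletions. Let $w=\one_A$ with $\P(A)=s$, and let $k\geq(1+\eps)\log_2(2/s)$. By the entropy bound for binomial tails there is a $\theta=\theta(\eps)>0$ with $\P(N_k\leq\theta k)<2^{-k/(1+\eps)}\leq s/2$. Hence $M_{k,2}(w)\geq\theta s/2$, whereas $\kappa_2(s,m)$ is at most a constant times $s^3$ for every $m$.

\item Let $U$ be a matrix with $k$ orthonormal rows, and let $x$ have independent $\{0,1\}$-valued entries with mean $b\leq1/2$. Jain, Sah and Sawhney \cite[Lemma 2.5]{JSS} proved that $\sup_v\P(|Ux-v|\leq\theta)\leq(1-b)^k$, with $\theta$ exponentially small in $k$. They conjectured that $\theta$ can be taken polynomial in $b$ and $1/k$. Proposition \ref{prop:binomial} confirms this with $\theta=\sqrt b/17$, independently of $k$.

\item By Lemma \ref{lem:examples}, no bound in terms of the distribution of $w$ can do better than a multiple of \eqref{eq:main} with the integral extended to $(0,1)$. For general weights we have not determined the exact order between these two expressions. We have not tried to optimize $\delta$ in Theorem \ref{thm:chaos}.
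\end{enumerate}
\end{remark}

\end{document}
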